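# Minimal Order of Regular Time-Invariant Control Laws for Output Synchronization over Switching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many controller states a follower needs to track a leader of a different order. The leader is a known, observable, neutrally stable linear system of order $n$ that transmits only its scalar output. One control law must work on all jointly connected networks whose links between followers are undirected. We consider time-invariant laws that receive the neighbors' data through their dynamic part and that are regular, meaning linear or with a linearization that also synchronizes the outputs. For a chain of $r$ integrators, the least order is $\max\{1,n-\lfloor r/2\rfloor\}$, except that exactly one more state is needed when $n$ is odd, $r\equiv2\pmod 4$ and $r<2n$. An explicit linear law attains the minimum, with each agent transmitting one scalar. We then treat uncertain nonlinear followers with bounded matched disturbances. When bounds on the uncertainties are known, the same formula with $r-1$ in place of $r$ gives the least order of a regular sliding mode law. When they are unknown, one further state suffices.

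## I. Introduction

In leader-following synchronization over a jointly connected network [2], a follower may be cut off from all other agents again and again, and must reproduce the leader's motion by itself in the meantime. The usual remedy is the distributed observer, which places a copy of the leader in every controller [3]. The control law then has at least the order $n$ of the leader, whatever the order of the follower.

This approach has been extended in several directions. Uncertain nonlinear followers of the same order as the leader were treated in [4], using the leader's state. In [1], Huang allowed followers of arbitrary orders $r_i$, used only the leader's output, and rejected bounded disturbances with unknown bounds. Recently, [5] extended the output-based observer to some exponentially unstable leaders. All of these designs retain the full copy of the leader.

Less is known about the order that is necessary. The internal model principle for synchronization [6] requires the follower and its controller together to contain the leader's model, which gives only the bound $n-r_i$. Existing order reductions remove redundant estimates of the follower's own state [7], or redundant copies of an internal model [8]. In the leaderless design of [9], each controller merely extends its agent to a common order, but the common trajectory is not prescribed by a leader. Minimum-order functional observers [10] solve an estimation problem, in which the plant is not used as storage. To our knowledge, the gap between $n-r_i$ and $n$ has not been closed.

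The question becomes natural once the two features of [1], different orders and output-only information, are put together: *how much of the observer can be replaced by the follower's own integrators?* We answer it for a known neutrally stable leader, undirected links between followers, and the regular time-invariant laws defined in Section II.

First, two integrators replace one controller state. For a chain of $r$ integrators we construct a law of order $\max\{1,n-\lfloor r/2\rfloor\}$, outside one exceptional parity class, and prove that no regular law is smaller. Thus the distributed observer is not minimal whenever $n\ge2$ and $r\ge3$.

Second, in the exceptional class the least order is larger by exactly one. This state is the price of switching, since a follower that always hears the leader does not need it.

Third, the reduction extends to the uncertain nonlinear followers of [1], with $r-1$ in place of $r$ and one adaptive gain.

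Section II formulates the problem. Section III constructs the control law, and Section IV proves that its order is minimal. Section V deals with uncertainties and disturbances, and Section VI concludes the paper.

**Notation.** $\operatorname{col}(\cdot)$ stacks its arguments, $\operatorname{ran}$ denotes the range, and $\mathrm j^2=-1$. A number is called imaginary if its real part is zero. A prime on a polynomial denotes its derivative. A contraction is a linear map of norm at most one.

## II. Problem Formulation

As in [1], the followers and the leader are

$$y_i^{(r_i)}+f_i^T(x_i,t)\theta_i=u_i+d_i,\qquad i=1,\dots,N,\tag{1}$$

$$\dot v_0=Sv_0,\qquad y_0=Fv_0.\tag{2}$$

Here $r_i\ge1$, $x_i=\operatorname{col}(y_i,\dots,y_i^{(r_i-1)})$, $v_0\in\mathbb R^n$, and $y_0,y_i,u_i$ are scalars. The $f_i$ are known continuous functions, the $\theta_i$ are unknown constant vectors, and the $d_i$ are bounded and piecewise continuous. Let $\chi(s)=\det(sI-S)$.

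The network is a graph on the nodes $0,\dots,N$, with node $0$ the leader. It is constant on intervals $[t_k,t_{k+1})$, where $t_0=0$ and $t_{k+1}-t_k\ge\tau_0$ for some $\tau_0>0$. The set of agents that follower $i$ hears at time $t$ is $\bar{\mathcal N}_i(t)$.

**Assumption 1.** $(F,S)$ is observable, and the roots of $\chi$ are simple and imaginary.

**Assumption 2.** For some $T_c$, the time axis splits into windows of length at most $T_c$, each a union of intervals $[t_k,t_{k+1})$, such that every node is reachable from node $0$ in the union of the graphs of each window.

**Assumption 3.** The edges between followers are undirected.

A switching graph satisfying Assumptions 2 and 3 is called *admissible*. We consider the form of control law posed in [1]:

$$u_i=h_i(x_i,\zeta_i),\qquad \dot\zeta_i=l_i\big(x_i,\zeta_i,z_j,\ j\in\bar{\mathcal N}_i(t)\big),\tag{3}$$

where $z_0=y_0$ and $z_j=\operatorname{col}(x_j,\zeta_j)$ for $j\ge1$. The function $l_i$ may be different for each neighbor set. The *order* of the $i$th controller is $\dim\zeta_i$.

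**Problem 1.** Given $(F,S)$, find a control law of least order such that, for every admissible graph and all initial states, the solution exists for all $t\ge0$ and $y_i^{(k)}-y_0^{(k)}\to0$ for $k=0,\dots,r_i-1$ and $i=1,\dots,N$.

We first study the chains

$$y_i^{(\rho_i)}=u_i,\qquad i=1,\dots,N.\tag{4}$$

With $\rho_i=r_i$, this is (1) when $d_i=0$ and the nonlinear term is known and cancelled. Section V needs $\rho_i=r_i-1$, so we allow $\rho_i=0$. In that case $x_i$ is empty and the aim is $y_i-y_0\to0$.

**Definition 1.** A law (3) for (4) is *regular* if the $h_i$ and $l_i$ are $C^1$ near the origin and vanish there, and the linearized law achieves $y_i-y_0\to0$ for all $i$, all initial states and all admissible graphs.

**Remark 1.** Every linear solution of Problem 1 is regular. So is every $C^1$ law that vanishes at the origin and satisfies, on each admissible graph, $|y_i(t)-y_0(t)|\le ce^{-\gamma t}\|w\|$ for some $c,\gamma>0$ and all small initial states $w$ of the whole system. To see this, differentiate with respect to $w$ at $w=0$. No internal stability is assumed.

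Call $(n,\rho)$ *exceptional* if $n$ is odd, $\rho\equiv2\pmod4$ and $\rho<2n$. The answer will be

$$\nu(n,\rho)=\begin{cases}n-\rho/2+1,&(n,\rho)\text{ exceptional},\\ \max\{1,\ n-\lfloor\rho/2\rfloor\},&\text{otherwise}.\end{cases}\tag{5}$$

Assumption 1 is in force throughout.

## III. Reduced-Order Output Synchronization

We will make each follower, together with its controller, into a linear system that contains the leader and is lossless from its input to the signal it transmits. The chain of integrators imposes a constraint on the relative degree, which the following lemma meets.

**Lemma 1.** *For every $\rho\ge0$ there are real matrices $A,B,C,K,\Pi$, with $A$ of order $\rho+\nu(n,\rho)$, such that:*

*(a) $A\Pi=\Pi S$ and $C\Pi=K\Pi=F$;*

*(b) $(C,A)$ is observable, and $CA^kB=0$ for $0\le k<\rho$;*

*(c) $A=\operatorname{diag}(A^a,A^b)$, $B=\operatorname{col}(B^a,B^b)$ and $K=[(B^a)^T\ \ 0]$, where $A^a$ is skew-symmetric, $(A^a,B^a)$ is controllable, and $A^b$ is Hurwitz or absent.*

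*Proof:* We construct a transfer function

$$G(s)=\frac{\psi(s)}{\chi(s)\,q(s)\,q(-s)},\tag{6}$$

where $\psi$ and $q$ are real, $q$ is monic of degree $m$, and $q(-s)$ divides $\psi(s)$. Two facts will be used. If a nonconstant polynomial $g$ has only imaginary roots, then $\operatorname{Re}(g'(s)/g(s))$ has the sign of $\operatorname{Re}s$. Also, a real polynomial with a real root has real divisors of every degree up to its own.

*Case 1: $\rho=2m<2n$, not exceptional.* Take $\psi=\chi'$. By Rolle's theorem, its $n-1$ roots are simple and imaginary, and none is a root of $\chi$. Zero is one of them if $n$ is even. Since $m\le n-1$ and $mn$ is even, $\chi'$ has a monic real divisor $q$ of degree $m$. It satisfies $q(-s)=\pm q(s)$.

*Case 2: $\rho=2m-1<2n$, or $\rho=2m-2$ is exceptional.* Here $m\le n$. Take $\psi=\chi'-c\chi$ with $c=\chi'(1)/\chi(1)>0$. It has degree $n$, all of its roots have positive real parts, and $\psi(1)=0$. Hence there is a Hurwitz $q$ of degree $m$ with $q(-s)$ dividing $\psi(s)$.

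*Case 3: $\rho\ge2n$.* Put $m=\rho+1-n$. Let $g$ be the product of $\chi$ and $\lfloor(m-n)/2\rfloor$ factors $s^2+\Omega_k^2$, with distinct $\Omega_k$ exceeding the moduli of the roots of $\chi$. Take $\psi=g'-g$ if $m-n$ is even, and $\psi=g'+(s-1)g$ otherwise. Then $\psi$ has degree $m$ and all of its roots have positive real parts. Take $q(s)=\pm\psi(-s)$.

In every case $n+m=\rho+\nu(n,\rho)$, and the relative degree $n+2m-\deg\psi$ of $G$ is at least $\rho+1$. The polynomials $\chi$, $q$ and $\psi(s)/q(-s)$ are pairwise coprime, so $G$ has McMillan degree $n+m$. Its residue at a root $\lambda$ of $\chi$ is

$$\frac{\psi(\lambda)}{\chi'(\lambda)\,|q(\lambda)|^2}>0.$$

The part of $G$ with denominator $\chi$ is therefore $b^T(sI-J)^{-1}b$, where $J$ is skew-symmetric with characteristic polynomial $\chi$, and $(J,b)$ is controllable. The observable pairs $(b^T,J)$ and $(F,S)$ are similar, so $J\Pi_0=\Pi_0S$ and $b^T\Pi_0=F$ for some $\Pi_0$.

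Write the remaining part of $G$ as $c_Q(sI-Q)^{-1}b_Q$, with $(Q,b_Q)$ controllable of order $m$ and, in Case 1, $Q$ skew-symmetric. Set

$$A=\operatorname{diag}(J,Q),\quad B=\operatorname{col}(b,b_Q),\quad C=[b^T\ \ c_Q],\quad \Pi=\operatorname{col}(\Pi_0,0).$$

Take $K=B^T$ in Case 1 and $K=[b^T\ \ 0]$ otherwise. Then (a) and (c) hold. So does (b), because this realization of $G$ is minimal. $\square$

Apply Lemma 1 with $\rho=\rho_i$, and attach the index $i$ to the resulting matrices. Let $\mathcal O_i=\operatorname{col}(C_i,C_iA_i,\dots)$ be the square observability matrix, and let $T_i$ consist of its last $\nu(n,\rho_i)$ rows. For any $\mu>0$, define

$$\xi_i=\mathcal O_i^{-1}\operatorname{col}(x_i,\zeta_i),\qquad \eta_i=K_i\xi_i,\qquad \eta_0=y_0,\qquad \varepsilon_i=\mu\sum_{j\in\bar{\mathcal N}_i(t)}(\eta_j-\eta_i).\tag{7}$$

Our control law is

$$u_i=\zeta_{i1},\qquad\dot\zeta_i=T_i(A_i\xi_i+B_i\varepsilon_i),\tag{8}$$

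where $\zeta_{i1}$ is the first entry of $\zeta_i$.

By (b), the equations of the chain (4) are the first $\rho_i$ rows of $\mathcal O_i\dot\xi_i=\mathcal O_i(A_i\xi_i+B_i\varepsilon_i)$, and (8) supplies the other rows. Let $\tilde\xi_i=\xi_i-\Pi_iv_0$, $\tilde\eta_i=K_i\tilde\xi_i$ and $\tilde\eta_0=0$. By (a), the closed-loop system becomes

$$\dot{\tilde\xi}_i=A_i\tilde\xi_i+\mu B_i\sum_{j\in\bar{\mathcal N}_i(t)}(\tilde\eta_j-\tilde\eta_i).\tag{9}$$

The next lemma is the familiar passivity argument (see [3], [11]), applied to agents of different dimensions.

**Lemma 2.** *On every admissible graph, (9) is uniformly exponentially stable.*

*Proof:* Split $\tilde\xi_i=\operatorname{col}(\tilde\xi_i^a,\tilde\xi_i^b)$ as in (c). The $\tilde\xi_i^a$ form a closed subsystem that drives the Hurwitz blocks, so it suffices to treat this subsystem. For $V=\sum_i\|\tilde\xi_i^a\|^2$, Assumption 3 gives

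$$\dot V=-2\mu\sum(\tilde\eta_i-\tilde\eta_j)^2\le0,$$

where the sum runs once over each edge present.

Suppose that $V$ is constant on a window. Then the coupling terms vanish there, so every $\tilde\eta_i$ is analytic on the whole window. Along each edge of the union graph, $\tilde\eta_i=\tilde\eta_j$ on an interval, and hence on the whole window. By Assumption 2, all $\tilde\eta_i$ vanish. Since $((B_i^a)^T,A_i^a)$ is observable, $V=0$.

Thus the transition matrix over a window has norm less than one. A window consists of at most $T_c/\tau_0$ intervals, with lengths in $[\tau_0,T_c]$ and graphs from a finite set. By compactness, these norms are bounded away from one. $\square$

**Theorem 1.** *Under Assumptions 1–3, for any $\mu>0$, the linear law (8), of order $\nu(n,\rho_i)$, achieves $y_i^{(k)}-y_0^{(k)}\to0$ exponentially for the chains (4) and $0\le k\le\rho_i$.*

*Proof:* By (a), $y_i^{(k)}-y_0^{(k)}=C_iA_i^k\tilde\xi_i$ for these $k$. Apply Lemma 2. $\square$

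**Remark 2.** For double integrators and a sinusoid of frequency $\omega$, a change of the controller state and of $\mu$ turns (8) into the first-order law

$$u_i=-\omega^2(y_i+\zeta_i),\qquad\dot\zeta_i=\mu\sum_{j\in\bar{\mathcal N}_i(t)}(\eta_j-\eta_i),\qquad\eta_i=y_i+2\zeta_i.$$

The factor two in (5) is that of Gauss quadrature [12]. In Case 1, the $m$ additional modes cancel the first $2m$ Markov parameters of the observer $(b^T,J,b)$.

## IV. Minimality of the Order

Fix a regular law and a follower $i$, and write $\rho=\rho_i$ and $\kappa=\rho+\dim\zeta_i$. We use only the following admissible *test graphs*. There are no edges between followers, the other followers always hear the leader, and the link from the leader to follower $i$ is up either permanently or on a periodic family of intervals.

With $X=\operatorname{col}(x_i,\zeta_i)$, the linearized closed loop of follower $i$ is

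$$\dot X=AX\ \text{ (link down)},\qquad\dot X=\hat AX+By_0\ \text{ (link up)},\qquad y=CX.\tag{10}$$

In this section, $A,B,C$ denote these matrices. Put $\Delta=\hat A-A$. The first $\rho$ equations do not depend on the link, so

$$CA^k=C\hat A^k,\qquad CA^kB=0,\qquad CA^k\Delta=0,\qquad 0\le k<\rho.\tag{11}$$

The first bound needs only the permanent link. Its proof is a root count of Hermite–Biehler type [13].

**Lemma 3.** *If $y-y_0\to0$ for all initial states when the link is permanent, then $W(s)=C(sI-\hat A)^{-1}B$ is stable and has McMillan degree at least $\max\{\rho+1,\ n+\rho/2\}$.*

*Proof:* Taking $v_0=0$ gives $Ce^{\hat At}\to0$. Hence $W=a/p$ in lowest terms, with $p$ monic and Hurwitz of some degree $\kappa_0$. Tracking gives $W(\lambda)=1$ at every root of $\chi$. Thus $a\ne0$ and $p-a=\chi q$ with $\deg q=\kappa_0-n$. By (11), $\deg a\le\kappa_0-\rho-1$, so $\kappa_0\ge\rho+1$.

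Write $q=q_0q_1$, where the monic factor $q_0$ collects the imaginary roots, and consider

$$w(s)=p(s)q_1(-s)=\chi(s)q_0(s)q_1(s)q_1(-s)+a(s)q_1(-s).$$

This polynomial has no imaginary roots. As $\omega$ runs through $\mathbb R$, the argument of $w(\mathrm j\omega)$ has a net increase of at least $\pi(\kappa_0-\deg q_1)\ge n\pi$.

On the imaginary axis, the first term on the right stays on the line $\mathrm j^{\,n+\deg q_0}\mathbb R$. The component of $w(\mathrm j\omega)$ normal to this line is therefore a real polynomial in $\omega$ of degree at most $\deg a+\deg q$. By the change of argument, it is not identically zero and has at least $n-1$ real roots. Hence $n-1\le2\kappa_0-n-\rho-1$. $\square$

Lemma 3 gives $\dim\zeta_i\ge\max\{1,n-\lfloor\rho/2\rfloor\}$. It remains to exclude

$$\rho=2m,\qquad m,n\text{ odd},\qquad m<n,\qquad\kappa=n+m.\tag{12}$$

A quadratic Lyapunov function common to the two modes need not exist, so we work with an extremal norm in the sense of Rota and Strang [14]. All subspaces below are complex.

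**Lemma 4.** *Suppose that (12) holds. Then $\hat A$ is Hurwitz, and there is an injective $\Pi$ with*

$$A\Pi=\Pi S,\qquad C\Pi=F,\qquad\Delta\Pi=-BF.\tag{13}$$

*Moreover, $\mathbb C^\kappa$ has a norm in which $e^{At}$ and $e^{\hat At}$ are contractions for all $t\ge0$.*

*Proof:* By Lemma 3, $(C,\hat A,B)$ is minimal and $\hat A$ is Hurwitz. Let $\Pi$ solve $\Pi S=\hat A\Pi+BF$, and put $\tilde X=X-\Pi v_0$. While the link is up, $\dot{\tilde X}=\hat A\tilde X$. The permanent link thus gives $C\Pi=F$.

On a periodic test graph, $C\tilde X\to0$, so by observability $\tilde X\to0$ along the closed intervals on which the link is up. Across a down interval $[t,t+\tau]$,

$$\tilde X(t+\tau)=e^{A\tau}\tilde X(t)+(e^{A\tau}\Pi-\Pi e^{S\tau})e^{St}v_0(0).$$

Since $v_0(0)$ is arbitrary and $e^{-St}$ is bounded, $e^{A\tau}\Pi=\Pi e^{S\tau}$ for every $\tau>0$. This proves (13). The observability of $(F,S)$ then makes $\Pi$ injective.

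Put $\mathcal R=\operatorname{ran}\Pi$ and write $\det(sI-A)=\chi(s)q(s)$, where $\deg q=m$. Let $\Lambda$ be the set of roots of $\chi$ that are not roots of $q$. It is nonempty because $m<n$. Each $\lambda\in\Lambda$ is a simple eigenvalue of $A$. Choose a right eigenvector $x_\lambda\in\mathcal R$ and a left eigenvector $\ell_\lambda$ with $Cx_\lambda=\ell_\lambda x_\lambda=1$.

Let $\mathfrak M$ be the set of finite products of the matrices $e^{At}$ and $e^{\hat At}$, $t\ge0$. For $M\in\mathfrak M$ and $\tau>0$, the matrix $Me^{\hat A\tau}$ is the transition matrix over one period of a test graph. Taking $v_0=0$ above shows that its powers tend to zero. Letting $\tau\to0$, we see that $M$ has spectral radius at most one, so $|\operatorname{tr}M|\le\kappa$.

Fix $\lambda\in\Lambda$. The spectral projection $x_\lambda\ell_\lambda$ is a polynomial in $A$, and hence a finite linear combination of matrices $e^{At}$ with $t\ge0$. Therefore $\ell_\lambda Mx_\lambda=\operatorname{tr}(Mx_\lambda\ell_\lambda)$ is bounded on $\mathfrak M$. The subspace on which

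$$[x]=\sup_{M\in\mathfrak M}|\ell_\lambda Mx|$$

is finite is invariant under $A$ and $\hat A$. It contains $x_\lambda$, and hence $B=-\Delta x_\lambda$. By controllability it is the whole space. So $[\cdot]$ is a seminorm that no element of $\mathfrak M$ increases.

The kernel $\mathcal W$ of this seminorm is a proper subspace invariant under $A$ and $\hat A$, so $B\notin\mathcal W$. For $x\in\mathcal W\cap\mathcal R$ we have $\Delta x=-BCx\in\mathcal W$, which forces $Cx=0$. Since $\mathcal W\cap\mathcal R$ is $A$-invariant and $(F,S)$ is observable, $\mathcal W\cap\mathcal R=0$. Thus $\dim\mathcal W\le m\le\rho$.

For $x\in\mathcal W$, (11) gives $C\hat A^k\Delta x=0$ for $k<\rho$. The Cayley–Hamilton theorem on $\mathcal W$ extends this to all $k$, so $\Delta x=0$ by observability.

Hence $A$ and $\hat A$ restrict to the same Hurwitz map on $\mathcal W$, while $\mathfrak M$ is bounded on $\mathbb C^\kappa/\mathcal W$. By variation of constants, $\mathfrak M$ is bounded. The required norm is $\sup_{M\in\mathfrak M}\|Mx\|$. $\square$

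We keep this norm and the notation of the proof. Since $e^{At}$ is bounded, $\mathbb C^\kappa=\mathcal X_c\oplus\mathcal X_s$, where $A$ is diagonalizable with imaginary eigenvalues on $\mathcal X_c$ and Hurwitz on $\mathcal X_s$. Clearly $\mathcal R\subset\mathcal X_c$.

The spectral projection $P_c$ onto $\mathcal X_c$ is the limit of $e^{A\tau_k}$ along some sequence $\tau_k\to\infty$. So $P_ce^{At}$ is a contraction for *every real* $t$.

Define $\mathcal V_j=\{x:CA^kx=0\text{ for }0\le k<j\}$, with $\mathcal V_0=\mathbb C^\kappa$. Then

$$\mathcal V_{j+1}\subset\mathcal V_j,\qquad A\mathcal V_{j+1}\subset\mathcal V_j,\qquad\operatorname{ran}\Delta\subset\mathcal V_\rho,\qquad\Delta(\mathcal R\cap\mathcal V_1)=0.\tag{14}$$

For integers $\alpha\ge0$ and $0\le\beta\le\rho+1$, a contractive projection $P$ has *type* $(\alpha,\beta)$ if

$$\mathcal R\cap\mathcal V_\alpha\subset\operatorname{ran}P\subset\mathcal X_c,\qquad\mathcal X_s\subset\ker P\subset\mathcal X_s+\mathcal V_{\rho+1-\beta}.$$

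Its *defect* is $\delta(P)=\dim\ker P-\dim\mathcal X_s$. In particular, $P_c$ has type $(0,0)$ and defect $0$. The next lemma replaces a step of the Lanczos process [12] in a norm that need not be Euclidean.

**Lemma 5.** *Suppose that (12) holds and that $P$ has type $(\alpha,\beta)$ with $\alpha+\beta\le\rho+1$. Then:*

*(i) $\delta(P)\le m$;*

*(ii) the restriction $Z$ of $PA$ to $\operatorname{ran}P$ has only imaginary eigenvalues;*

*(iii) if $\beta\le\rho$, there is a contractive projection $P^+$ of type $(\alpha+1,\beta+1)$ with $\delta(P^+)>\delta(P)$.*

*Proof:* (i) The subspace $\ker P\cap\mathcal V_{\rho+1-\beta}$ has dimension at least $\delta(P)$. It meets $\mathcal R$ only in zero, because $\mathcal V_{\rho+1-\beta}\subset\mathcal V_\alpha$ and $P$ fixes $\mathcal R\cap\mathcal V_\alpha$. Its dimension is therefore at most $\kappa-n=m$.

(ii) Let $\mathcal K=\operatorname{ran}P$, which is nonzero by (i) and $m<n$. We use the following fact: if $E(t)=I+t^pD+o(t^p)$ is a contraction for small $t\ge0$, then so is $e^{Dt}=\lim_kE((t/k)^{1/p})^k$ for every $t\ge0$. Applying it to $Pe^{\pm At}|_{\mathcal K}$ shows that $e^{Zt}$ is a contraction for all real $t$, and hence an isometry.

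(iii) Since $Pe^{\hat At}|_{\mathcal K}\to0$ as $t\to\infty$, this function is not $e^{Zt}$. Let $p\ge1$ be the least integer for which $D=P\hat A^p|_{\mathcal K}-Z^p$ is nonzero. Then

$$e^{-Zt}Pe^{\hat At}|_{\mathcal K}=I+t^pD/p!+o(t^p),$$

so $e^{Dt}$ is a contraction for $t\ge0$. Its time averages converge to the projection $P_D$ of $\mathcal K$ onto $\ker D$ along $\operatorname{ran}D$, which is thus a contraction. Put $P^+=P_DP$. Then

$$\operatorname{ran}P^+=\ker D,\qquad\ker P^+=\ker P\oplus\operatorname{ran}D,$$

and the defect increases by $\operatorname{rank}D\ge1$.

The choice of $p$ gives $P\hat A^{p-1}|_{\mathcal K}=Z^{p-1}$. This yields two expressions for $D$ on $\mathcal K$:

$$D=P\big(\Delta+A(I-P)\big)\hat A^{p-1}=P\hat A^{p-1}(\hat A-Z).$$

By the first expression and (14),

$$\operatorname{ran}D\subset\ker P+\operatorname{ran}\Delta+A\ker P\subset\mathcal X_s+\mathcal V_{\rho-\beta}.$$

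If $x\in\mathcal R\cap\mathcal V_{\alpha+1}$, then $\Delta x=0$ and both $x$ and $Ax$ lie in $\mathcal K$. So $Zx=Ax=\hat Ax$, and the second expression gives $Dx=0$. Thus $P^+$ has type $(\alpha+1,\beta+1)$. $\square$

We can now show that the law (8) is minimal.

**Theorem 2.** *Under Assumption 1, every regular law (3) for the chains (4) has $\dim\zeta_i\ge\nu(n,\rho_i)$ for every $i$. Hence $\nu(n,\rho_i)$ is the least order of a regular solution of Problem 1 for (4).*

*Proof:* By Lemma 3 and Theorem 1, it suffices to refute (12). Assume (12). Iterating Lemma 5 shows that a projection of type $(\alpha,\beta)$ satisfies

$$\delta(P)+k\le m\qquad\text{whenever }k\ge0\text{ and }\alpha+\beta+2k\le2m+1.$$

Let $P=P_c^+$, which has type $(1,1)$ and positive defect. Taking $k=m-1$ gives $\delta(P)=1$. Taking $k=m$ shows that $P$ has neither type $(1,0)$ nor type $(0,1)$.

Since $P$ is not of type $(1,0)$,

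$$\ker P=\mathcal X_s\oplus\operatorname{span}(b)\qquad\text{with }b\in\mathcal V_\rho,\quad b\notin\mathcal V_{\rho+1}.\tag{15}$$

On $\mathcal X_c$ we may write $P=I-b_c\phi$, where $b_c=P_cb$ and $\phi$ is a functional with $\phi b_c=1$. This functional vanishes on $\mathcal R\cap\ker C$. It does not vanish on $\mathcal R$, since $P$ is not of type $(0,1)$. After rescaling $b$, we have $\phi=C$ on $\mathcal R$.

*Case 1: $\mathcal X_s=0$.* Then $P_c=I$, and the construction of $P_c^+$ has $p=1$ and $D=\Delta$. So $\operatorname{rank}\Delta=\delta(P)=1$. The real polynomials $\chi$ and $q$ have odd degrees and only imaginary roots, so both vanish at zero. As $A$ is diagonalizable, $\dim\ker A\ge2$. Hence $\hat A=A+\Delta$ is singular, although it is Hurwitz.

*Case 2: $\mathcal X_s\ne0$.* For $\lambda\in\Lambda$, put $c_\lambda=\ell_\lambda b$. We first show that $c_\lambda$ is real and nonnegative.

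Let $A_c=A|_{\mathcal X_c}$, and let $Z$ be as in Lemma 5(ii). In a basis made of $b_c$ and a basis of $\ker\phi$, Cramer's rule gives

$$\phi(sI-A_c)^{-1}b_c=\frac{\det(sI-Z)}{\det(sI-A_c)}.$$

The residue of the left side at $\lambda$ is $c_\lambda$. On the right are monic polynomials with only imaginary roots, whose degrees differ by one. So $c_\lambda$ is real.

Moreover, $x_\lambda\ell_\lambda$ is the limit of the time averages of $e^{-\lambda t}e^{At}$, and is therefore a contraction. Since $x_\lambda\ell_\lambda Px_\lambda=(1-c_\lambda)x_\lambda$, we get $|1-c_\lambda|\le1$. Thus $c_\lambda\ge0$.

Now write $q=q_cq_s$, where $q_s$ is the characteristic polynomial of $A|_{\mathcal X_s}$. It is Hurwitz and nonconstant. Every polynomial multiple $w$ of $q$ satisfies

$$w(A)=\sum_{\lambda\in\Lambda}w(\lambda)\,x_\lambda\ell_\lambda.\tag{16}$$

Take $w(s)=q(s)\,q_c(-s)\,q_s'(-s)$, of degree $2m-1<\rho$. For $\lambda\in\Lambda$,

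$$\operatorname{Re}w(\lambda)=|q(\lambda)|^2\operatorname{Re}\frac{q_s'(\lambda)}{q_s(\lambda)}>0.$$

By (15) and (16), $0=Cw(A)b=\sum_{\lambda\in\Lambda}w(\lambda)c_\lambda$. Hence all $c_\lambda$ vanish, and (16) gives $q(A)b=0$. Then $A^\rho b$ is a combination of $b,\dots,A^{m-1}b$, so $CA^\rho b=0$. This contradicts $b\notin\mathcal V_{\rho+1}$. $\square$

**Corollary 1.** *Consider the chains $y_i^{(r_i)}=u_i$, and allow $h_i$ in (3) to depend on the neighbors' data as $l_i$ does. Under Assumption 1, the least order of a regular solution of Problem 1 is then $\nu(n,r_i-1)-1$.*

*Proof:* Regard $y_i^{(r_i-1)}$ as a controller state for the chain of length $r_i-1$, and apply Theorem 2. Conversely, take (8) with $\rho_i=r_i-1$, identify $\zeta_{i1}$ with $y_i^{(r_i-1)}$, and let $u_i$ be the right side of the equation for $\dot\zeta_{i1}$. $\square$

**Remark 3.** The extra state in the exceptional case is due to switching. Let $\rho=2m$ be exceptional, and let the link to the leader be permanent. In (6), take $\psi=\chi'-c\chi''$ with $c=\chi'(1)/\chi''(1)$. As in Case 2 of Lemma 1, we can choose a Hurwitz $q$ of degree $m$.

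Then $G$ has degree $n+m$ and relative degree $\rho+1$, and its residue at each root $\lambda$ of $\chi$ has real part $|q(\lambda)|^{-2}>0$. Realize $G$ as in (8), with input $\mu(y_0-y_i)$. For small $\mu>0$ the closed loop is stable, and its transfer function equals one at the roots of $\chi$. This controller has order $n-m$, one less than $\nu(n,\rho)$.

**Remark 4.** If the leader's state is available and all $\rho_i<n$, the least order of a regular law is $n-\rho_i$.

For sufficiency, choose coordinates in which $S$ is skew-symmetric. Use (7) and (8) with $A_i=S$, $C_i=F$, $K_i=B_i^T$ and $\eta_0=B_i^Tv_0$, where the common vector $B_i\ne0$ satisfies $FS^kB_i=0$ for $k<n-1$. Lemma 2 applies with $\Pi_i=I$.

For necessity, the outputs of (10) on the down intervals lie in a function space of dimension at most $\kappa$. By recurrence of $e^{St}$, this space must contain all outputs of the leader, which is the bound of [6].

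Thus an integrator replaces one controller state when the leader's state is known, and half of one when only its output is.

## V. Disturbance Rejection

We return to the followers (1). Put $\bar x_i=\operatorname{col}(y_i,\dots,y_i^{(r_i-2)})$, which is empty if $r_i=1$. Define $\xi_i$ and $\varepsilon_i$ by (7), with $\rho_i=r_i-1$ and with $\bar x_i$ in place of $x_i$. Let

$$s_i=y_i^{(r_i-1)}-\zeta_{i1},\qquad\varphi_i=1+\|f_i(x_i,t)\|,\qquad M_i=\max\{\|\theta_i\|,\ \sup_t|d_i(t)|\}.$$

Using an adaptive switching gain as in [1], we take

$$\begin{aligned}\dot\zeta_i&=T_i(A_i\xi_i+B_i\varepsilon_i),\\ u_i&=\dot\zeta_{i1}-k_is_i-\hat D_i\varphi_i\operatorname{sgn}(s_i),\\ \dot{\hat D}_i&=\gamma_i\varphi_i|s_i|,\end{aligned}\tag{17}$$

where $k_i>0$ and $\dot\zeta_{i1}$ is computed from the first line. If no bound on $M_i$ is known, we take $\gamma_i>0$. Otherwise we take $\gamma_i=0$ and a constant $\hat D_i>M_i$, which is then not a state.

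Solutions are understood in the sense of Filippov [15]. The closed-loop system is

$$\begin{aligned}\dot s_i&=d_i-f_i^T\theta_i-k_is_i-\hat D_i\varphi_i\operatorname{sgn}(s_i),\\ \dot{\tilde\xi}_i&=A_i\tilde\xi_i+\mu B_i\sum_{j\in\bar{\mathcal N}_i(t)}(\tilde\eta_j-\tilde\eta_i)+E_is_i,\end{aligned}\tag{18}$$

where $E_i$ is column $r_i-1$ of $\mathcal O_i^{-1}$, and $E_i=0$ if $r_i=1$.

To state minimality, consider laws with a compensator as in (3), in which $u_i$ may be discontinuous and may depend on $t$ and on the neighbors' data. Suppose that, near the origin and for every admissible graph, such a law keeps invariant a surface

$$y_i^{(r_i-1)}=h_i(\bar x_i,\zeta_i),\qquad i=1,\dots,N.$$

The sliding variables of [1] define a surface of this form. The motion on the surface is that of the chains (4) with $\rho_i=r_i-1$ under a law (3). If that law is regular, we call the original law a *regular sliding mode law*.

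**Theorem 3.** *Under Assumptions 1–3, the law (17) achieves the convergence required in Problem 1 for (1) and (2). Its order is $\nu(n,r_i-1)+1$ when no bound on $M_i$ is known. When bounds are known, its order is $\nu(n,r_i-1)$, the least order of any regular sliding mode law.*

*Proof:* Let

$$V_i=\frac12s_i^2+\frac1{2\gamma_i}(\hat D_i-M_i)^2,$$

with the second term omitted if $\gamma_i=0$. Since $|d_i-f_i^T\theta_i|\le M_i\varphi_i$, every solution satisfies $\dot V_i\le-k_is_i^2$ almost everywhere. So $s_i$ and $\hat D_i$ are bounded, and $s_i^2$ is integrable. By Lemma 2 and (18), $\tilde\xi_i$ is bounded. Hence $x_i$ and $\zeta_i$ are bounded, and the solution exists for all $t\ge0$.

The functions $V_i$ and $\hat D_i$ are bounded and monotone, so they converge. Therefore $s_i^2$ converges, and by integrability its limit is zero. Lemma 2 now gives $\tilde\xi_i\to0$. The error $y_i^{(k)}-y_0^{(k)}$ equals $C_iA_i^k\tilde\xi_i$ for $k\le r_i-2$, and $C_iA_i^k\tilde\xi_i+s_i$ for $k=r_i-1$. All of these tend to zero.

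If all $\gamma_i=0$, the surface $s_1=\dots=s_N=0$ is invariant, and the motion on it is given by (8). So (17) is a regular sliding mode law. The lower bound is Theorem 2 applied to the motion on the surface. $\square$

**Remark 5.** The disturbance rejection law of [1] has $n^2+2n+\dim\theta_i+1$ states. Of these, $n^2+n$ serve to learn $S$ and the observer gain, a task we do not address. When those matrices are known, $n+\dim\theta_i+1$ states remain, against $\nu(n,r_i-1)+1$ for (17). The law (17) also does without the assumption in [1] that $f_i$ is bounded uniformly in $t$.

## VI. Conclusion

We have found the least order of a regular time-invariant law that synchronizes chains of integrators with a known, neutrally stable, scalar-output leader over all jointly connected networks with undirected links between followers. Every two integrators of a follower save one controller state, down to a single state, and switching costs one more state in exactly one parity class. The same count, shifted by one integrator, holds for regular sliding mode laws for uncertain nonlinear followers with known uncertainty bounds.

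The lower bounds do not cover time-varying compensators or laws that are not regular. We have also not shown that the adaptive gain is necessary when the bounds are unknown.
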